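# A Census Without Labels: The Sharp Threshold for Counting Clusters with Unknown Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ subjects measured on $m\ge n$ independent features and divided into $K$ independent clusters of arbitrary sizes. The members of a cluster share a correlation that is unknown, may change from one cluster to the next, and is at least $\rho$. Writing $m\rho^2=c\log n$, we prove that $K$ can be estimated with vanishing relative error if $c>c^*$, and cannot if $c<c^*$. The first statement holds for symmetric sub-Gaussian data with unknown subject scales. The second holds already for Gaussian data.

The constant $c^*$ is defined by an obstacle problem for subharmonic functions. We have no closed form for it, but we prove $0.424<c^*<0.532$. In the same model, recovering the clusters requires $c\ge2$, and any estimator based on the eigenvalues of the sample covariance requires $m\rho^2\ge n^{1-o(1)}$.

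**Keywords:** Effective dimension; Microclustering; Minimax estimation; Number of clusters; Obstacle problem; Probabilistic principal component analysis.

## 1 Introduction

Let $\mathbf X=[\mathbf X_1,\dots,\mathbf X_n]\in\mathbb R^{m\times n}$ hold $m$ features for each of $n$ subjects, who fall into $K$ unobserved clusters. The goal is to estimate $K$. In probabilistic principal component analysis (PPCA) [23] one writes
$$\mathbf X^T=\mathbf W\mathbf L+\boldsymbol\epsilon. \tag{1}$$
Clusters correspond to a loading matrix whose $k$th column is a multiple of the indicator of the $k$th cluster, so that $K=\operatorname{rank}\mathbf W$.

Deng and Craiu [6] use this correspondence to count cancer subtypes. They standardize each subject and select the rank by a penalized profile likelihood. In their formulation the loadings are unknown, $K$ may be anywhere between $1$ and $n$, and $m$ is typically much larger than $n$. We ask how weak the loadings can be before no method can estimate $K$.

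Let $\rho$ be the smallest within-cluster correlation. Consistency results for rank selection, including the recent [7, 19], require the signal eigenvalues to separate from the noise. For clusters of bounded size this means $m\rho^2\gtrsim n$ [1]. Moment methods [14, 22] learn features of the spectrum somewhat below that level.

A second approach is to recover the clusters and then count them. The limits of clustering with many groups are studied in [8, 4]. For clusters of size two, almost exact matching has threshold $m\rho^2\sim2\log n$ [5]. Johndrow, Lum and Dunson [12] found in simulations that a population size can be estimated even when small clusters are poorly resolved, and asked which functionals behave in this way. In contrast, Rush et al. [21] show that for low-degree tests in certain graph models, counting communities is as hard as finding them.

We determine the threshold for counting clusters with unknown loadings and arbitrary sizes, for independent symmetric sub-Gaussian features and $m\ge n$. It is $m\rho^2=c^*\log n$, where
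$$\frac4{3\pi}\le c^*\le\frac23\Big(1-\frac2{\pi^2}\Big).$$
Counting therefore needs less than 27% of the features that clustering needs. To our knowledge this threshold has not been identified before.

Several ingredients are borrowed. Counting components by an alternating sum of clique counts is due to Frank [9] and was developed in [13]. Our sign factors are related to the signed subgraph counts of [2]. Each clique count resembles the number of non-null effects in a sparse normal mixture [16, 3], for which oscillating kernels were used in [11]. The combination of convex duality and complex analysis in lower bounds follows [18].

Section 2 defines the model, states the results and constructs the estimator. Section 3 discusses their limitations. The proofs are in the Appendix.

## 2 Counting Clusters

### 2.1 Notation

The subjects are partitioned into $K$ nonempty clusters. A subject $i$ in cluster $G$ has
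$$\mathbf X_i=\tau_i\big(\sqrt{\rho_G}\,\mathbf L_G+\sqrt{1-\rho_G}\,\boldsymbol\epsilon_i\big),\qquad \tau_i>0,\quad \rho\le\rho_G<1. \tag{2}$$
The entries of all the vectors $\mathbf L_G$ and $\boldsymbol\epsilon_i$ are independent. Each entry $V$ is symmetric, has variance one, and satisfies $E\exp(V^2/M^2)\le2$ for a fixed $M\ge2$. The entries need not be identically distributed.

Let $\mathcal P(\rho)$ be the class of all such laws. The partition, the $\tau_i$, the $\rho_G$ and the distributions of the entries are all unknown. Model (1) with cluster loadings $w_G$ and noise variance $\sigma^2$ is the case $\tau_i^2=w_G^2+\sigma^2$ and $\rho_G=w_G^2/(w_G^2+\sigma^2)$.

Throughout, $m\ge n$, limits are taken as $n\to\infty$, and $\ell=\log n$. The letter $C$ denotes constants independent of $n$ and $m$, and $Z$ is a standard normal variable or vector.

Let $B$ be a block of features and $e=\{i,i'\}$ a pair of subjects. The *score* $Y_e$ is $\sqrt{|B|/\ell}$ times the cosine of the angle between the restrictions of $\mathbf X_i$ and $\mathbf X_{i'}$ to $B$. It is set to zero if either restriction vanishes. Its *target* is $t_e=\sqrt{|B|/\ell}\,\rho_G$ if $e\subset G$, and $t_e=0$ if the two subjects are in different clusters.

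### 2.2 A Brief Review of the Spectral and Clustering Approaches

The rank of $\mathbf W$ is usually read from the eigenvalues of $\mathbf S=\mathbf X^T\mathbf X/m$. The next result shows what this reduction costs.

**Proposition 1.** *Fix $\varepsilon>0$, and let $m\ge n$ and $m\rho^2\le n^{1-\varepsilon}$. There is $b>0$ such that every estimator $\hat K$ that depends only on the eigenvalues of $\mathbf S$ satisfies*
$$\sup_{\mathcal P(\rho)}P(|\hat K-K|\ge bn)\ge\tfrac12-o(1).$$

*Proof.* See Appendix A.1.

**Remark 1.** Clustering fails when $m\rho^2=c\ell$ with $c<2$; compare [5]. Take Gaussian data with $\tau_i=1$ and $\rho_G=\rho$, consisting of $\lfloor n/4\rfloor$ uniformly chosen pairs and otherwise singletons. Reveal one member of a pair, and all the other pairs. The missing partner is then uniform among at least $n/2$ candidates.

Let $\Lambda$ be the likelihood ratio of the true pair against independence. For any $v>0$, a guess succeeds with probability at most $P(\Lambda>v)+2v/n$. The variable $\log\Lambda$ has mean $(c/2+o(1))\ell$ and variance $O(\ell)$. Taking $v=n^{(2+c)/4}$ shows that the expected fraction of pairs recovered tends to zero.

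### 2.3 Motivation for the Threshold

Let $N_j$ be the number of ordered $j$-tuples of distinct subjects that lie in one cluster. Applying the binomial theorem to each cluster gives
$$K=n+\sum_{j\ge2}(-1)^{j-1}N_j/j!. \tag{3}$$

The following heuristic explains the definition of $c^*$; it is not used in the proofs. Put $d=\binom j2$, and let $s=d^{-1/2}\sum_eY_e$, with the sum over the pairs in a $j$-tuple. This statistic is nearly normal with variance $1/\ell$. Its mean is zero for the roughly $n^j$ unrelated tuples. For the roughly $n$ tuples inside clusters, the mean is unknown and at least $\sqrt{dc}$.

We would like to estimate $N_j$ by summing $h(s)$ over tuples. This requires $H(t)=Eh(t+Z/\sqrt\ell)$ to be close to one on a half-line. A variance below $n^2$ also requires $|h(s)|\le n^{\eta_j(s)}$ for $s\ge0$, where
$$\eta_j(s)=\min\{s_+^2/4-a_j,\ 1/2\},\qquad a_j=(j-2)/2.$$
Such a bound controls the growth of $H$ in the complex plane, where $\ell^{-1}\log|H|$ is subharmonic.

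We now give the formal definitions. Put $s_j=\sqrt{2(j-1)}$ and
$$\Psi_j(x)=\max_s\Big\{\eta_j(s)-\frac{(s-x)^2}2\Big\}=\begin{cases}x_+^2/2-a_j,&x\le s_j/2,\\[2pt] 1/2-(s_j-x)_+^2/2,&x\ge s_j/2.\end{cases} \tag{4}$$
Write $z=x+\mathrm iy$. Call $\theta>0$ *admissible for $j$* if some subharmonic function $u$ on $\mathbb C$ satisfies
$$u(z)\le y^2/2+\Psi_j(x)\ \text{ on }\mathbb C,\qquad u=0\ \text{ on }[\theta,\infty). \tag{5}$$
Let $\theta_j$ be the infimum of the admissible values, and set
$$c^*=\sup_{j\ge2}\ \theta_j^2\Big/\binom j2.$$

**Proposition 2.** *For every $j\ge2$,*
$$\sqrt{4(j-2)/\pi}\ \le\ \theta_j\ \le\ \min_{0\le\sigma\le1}\Big\{\sqrt{2(j-2+\sigma^2)}-2\sigma/\pi\Big\}. \tag{6}$$
*The supremum defining $c^*$ is attained at some $j\in\{3,4,5,6\}$, and $4/(3\pi)\le c^*\le\frac23(1-2/\pi^2)$.*

*Proof.* See Appendix A.2.

**Theorem 1.** *Let $m\ge n$ and $m\rho^2=c\log n$, with $c>0$ fixed.*

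*(a) If $c>c^*$, there are $\delta>0$ and an estimator $\hat K$, constructed from $n,m,c,M$ alone, such that*
$$\sup_{\mathcal P(\rho)}P\big(|\hat K/K-1|>n^{-\delta}\big)\to0.$$

*(b) If $c<c^*$, there is $b>0$ such that every estimator satisfies*
$$\sup_{\mathcal P(\rho)}P\big(|\hat K-K|\ge bn\big)\ge\tfrac12-o(1).$$
*This remains true if the supremum is restricted to Gaussian laws with $\tau_i=1$ and clusters of size at most six.*

*Proof.* See Appendices A.3 and A.4.

**Remark 2.** The half-line in (5) reflects the unknown loadings. Using (5) only at the point $\theta$ gives $\Psi_j(\theta)\ge0$, which for $j=3$ yields just $c^*\ge1/3$. The larger bound $4/(3\pi)$ uses the whole half-line. Informally, a few tight clusters can imitate the evidence left by many loose ones.

**Remark 3.** The law of the standardized subjects does not depend on the $\tau_i$. Part (b) therefore also holds within the isotropic model (1) for every procedure that begins by standardizing the subjects, as that of [6] does.

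### 2.4 Construction of the Estimator

Choose $\varepsilon>0$ with $c'=(1-4\varepsilon)c>c^*$, and put $\kappa=\sqrt{\varepsilon c/2}$. The constants $R,\alpha,J$ are chosen in Lemma 2. Divide the features into the following disjoint blocks:

- $B_1,B_2,B_3$, each of size $\lfloor\varepsilon m\rfloor$;
- $B_{ab}$ for $1\le a<b\le J$, each of size $\lfloor\varepsilon m/J^2\rfloor$;
- $B_0$, which contains the rest.

**Step 1 (tight clusters).** Use the scores on $B_1$. Whenever a subject $i$ has some score of at least $R$, record the cluster $\{i\}\cup\{i':Y_{ii'}\ge R/2\}$. Remove the recorded clusters.

**Step 2 (large clusters).** Call a set of $J$ remaining subjects a *core* if, for every split into two parts of size at least $\alpha J$, the average $B_2$-score across the split exceeds $\kappa/2$. For each set of size $\lceil\alpha J\rceil$ that lies in a core, keep one core containing it.

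For each kept core $T$, record as a cluster the set of subjects $i$ whose average $B_3$-score with $T\setminus\{i\}$ exceeds $\kappa/2$. Remove the recorded clusters.

**Step 3 (the remaining $n'$ subjects).** If $n'\le n^{c'/20}$, join the pairs whose $B_0$-score exceeds $\sqrt{c'}/2$, and let $\hat K'$ be the number of connected components.

Otherwise, replace $n$ by $n'$ in all definitions, including that of $\ell$. For an ordered tuple $T=(i_1,\dots,i_j)$ of distinct subjects, let $\mathbf Y\in\mathbb R^d$ be its vector of $B_0$-scores. With $\mathbf e=d^{-1/2}(1,\dots,1)$ and $s=\langle\mathbf e,\mathbf Y\rangle$, put
$$f(T)=h_j(s)\,\omega_j(\mathbf Y-s\mathbf e),\qquad \chi(T)=\prod_{a<b\le j}\operatorname{sign}\Big(\sum_{l\in B_{ab}}X_{i_al}X_{i_bl}\Big).$$
The kernel $h_j$ is given by Lemma 3 with $\mu=\sqrt{dc'}$. The smooth function $\omega_j$ takes values in $[0,1]$, equals one on the ball of radius $\gamma_j/2$ about the origin, and vanishes outside the ball of radius $\gamma_j$. The constant $\gamma_j$ is chosen in Lemma 4. Set
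$$\hat N_j=\sum_T\chi(T)f(T),\qquad \hat K'=n'+\sum_{j=2}^J(-1)^{j-1}\hat N_j/j!.$$

**Step 4.** Let $\hat K$ be $\hat K'$ plus the number of distinct recorded clusters.

The factor $\chi(T)$ centres every tuple that meets more than one cluster. It does so exactly, without knowledge of the loadings or of the feature distributions.

## 3 Discussion

Theorem 1 identifies, to first order, how many features are needed to count the clusters in model (2). The answer is a fraction of what is needed to find them. It is smaller by a factor $n^{1-o(1)}$ than what is needed to count them from the eigenvalues of $\mathbf S$. For small clusters, treating $K$ as a rank therefore discards most of the available information.

The result has several limitations. We characterize $c^*$ but do not evaluate it, and the case $c=c^*$ is not covered. The estimator uses polynomially many operations and kernel evaluations, but $J$ is large, so it is not a practical procedure. The proofs use independence across features and a common correlation within each cluster. Correlated features, which are typical of gene expression data, remain open.

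## Appendix

### A.1 Proof of Proposition 1

The proof combines moment matching with a second moment computation for spiked models; compare [17, 22].

Take Gaussian data with $\tau_i=1$ and $\rho_G=\rho$. A cluster of size $g$ gives the population covariance one eigenvalue $1+(g-1)\rho$ and $g-1$ eigenvalues $1-\rho$. Hence every list of $n$ integers $v_i\ge-1$ with sum zero arises from a partition. Its eigenvalues are $1+\rho v_i$, and $K=\#\{i:v_i\ge0\}$.

Fix an integer $k\ge3$ with $\varepsilon k>2$. Let the list $A$ contain $v-1$ with multiplicity $\binom kv$ for each even $v\in\{0,\dots,k\}$. Define $A'$ in the same way from the odd $v$. The two lists have the same length $D=2^{k-1}$ and the same power sums of orders below $k$. Their common sum is nonnegative. The value $-1$ occurs once in $A$ and never in $A'$.

Take $N=\lfloor b_0n\rfloor$ copies of $A$. Append entries $-1$ until the sum is zero, and pad with zeros to length $n$. Do the same with $A'$. For small $b_0$ there are at least $n/2$ padding zeros. The two resulting partitions have values of $K$ that differ by $N$.

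The law of the sample eigenvalues is unchanged if the population eigenvectors are made Haar distributed. Replace the copies of $A$ by $A'$ one at a time. At each replacement, reveal all eigenvectors except those of the current copy and of the padding zeros. It remains to compare the covariances $I+\rho UAU^T$ and $I+\rho UA'U^T$. Here the lists are read as diagonal matrices, and $U$ is a Haar $D$-frame in dimension at least $n/2$.

Let $\Lambda_A$ and $\Lambda_{A'}$ be the mixture likelihood ratios against the identity covariance. Gaussian integration gives $E_0\Lambda_A\Lambda_{A'}=g_{AA'}(\rho^2)$, where
$$g_{AA'}(\zeta)=E\det(I-\zeta A\Gamma A'\Gamma^T)^{-m/2}$$
and $\Gamma$ is a $D\times D$ corner of a Haar orthogonal matrix.

The coefficient of $\zeta^p$ is a symmetric polynomial of degree $p$ in each list. Therefore $g=g_{AA}-2g_{AA'}+g_{A'A'}$ vanishes to order $k$ at zero. For $|\zeta|\le b_1n/m$ with $b_1$ small,
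$$|g(\zeta)|\le4E\exp(Cb_1n\|\Gamma\|_F^2)\le C,$$
because the entries of $\sqrt n\,\Gamma$ are uniformly sub-Gaussian. The Schwarz lemma now gives
$$E_0(\Lambda_A-\Lambda_{A'})^2=g(\rho^2)\le C(m\rho^2/n)^k\le Cn^{-\varepsilon k}.$$
After all $N$ replacements, the total variation distance is at most $Cn^{1-\varepsilon k/2}\to0$. The claim follows with $b=b_0/3$. ∎

### A.2 Proof of Proposition 2

We compare (5) with two explicit functions.

**Lower bound.** Let $j\ge3$, and define $\mu$ by $\pi\mu^2/8=a_j$. Suppose that $u$ satisfies (5) with $\theta<\mu$. Then $u\le|z|^2/2-a_j$. On
$$\Omega=\{x>0,\ x^2-y^2>\mu^2/2\}\setminus[\mu,\infty)$$
define the harmonic function $V(z)=\operatorname{Re}\int_\mu^z\sqrt{\mu^2-\zeta^2}\,d\zeta$, using the principal square root. It vanishes on $[\mu,\infty)$.

On the hyperbola we have $\sqrt{\mu^2-z^2}=\bar z$, so $V-|z|^2/2$ is constant there. At the vertex, $V(\mu/\sqrt2)=\mu^2/4-\pi\mu^2/8$. The constant is therefore $-a_j$, and $u\le V$ on $\partial\Omega$.

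In $\Omega$ we have $u-V\le C(1+|z|^2)$. The harmonic function $\operatorname{Re}(\mu-z)^{9/4}$ is at least $|z|^{9/4}/C-C$ there, since $|\arg(\mu-z)|$ is eventually in $[3\pi/4-o(1),\pi]$. Subtract a small multiple of this function from $u-V$, apply the maximum principle, and let the multiple tend to zero. This gives $u\le V$ in $\Omega$.

For real $t$ slightly below $\mu$, we obtain $0=u(t)\le V(t)<0$, a contradiction. Hence $\theta_j\ge\mu=\sqrt{4(j-2)/\pi}$.

**Upper bound.** On the half-plane $\operatorname{Re}\zeta>0$ consider the map
$$z=-\tfrac2\pi\,\zeta\arctan\zeta.$$
Its derivative is $-\frac2\pi\{\arctan\zeta+\zeta/(1+\zeta^2)\}$. This has negative real part on a convex domain, so the map is injective.

The boundary point $\zeta=-\mathrm iv$ is sent into $[0,\infty)$ when $|v|<1$. It is sent to $\frac2\pi v\operatorname{arcoth}v+\mathrm iv$ when $|v|>1$. The image of the half-plane is thus the complement of $[0,\infty)\cup F$, where
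$$F=\{|y|>1,\ x\ge\tfrac2\pi y\operatorname{arcoth}y\}.$$
On the image define
$$U(z)=\tfrac1\pi\operatorname{Re}\{(1-\zeta^2)\arctan\zeta-\zeta\}.$$
Put $U=0$ on $[0,\infty)$ and $U=(1+y^2)/2$ on $F$.

The function $U$ is continuous and even in $y$. Differentiation gives $U_x-\mathrm iU_y=\zeta$ on the image, so $U$ is $C^1$ across $\partial F$. The upper half-plane corresponds to $\operatorname{Im}\zeta<0$, and
$$\zeta+z=\frac2\pi\int_0^1\frac{\zeta^2}{\zeta^2+v^2}\,dv.$$
Thus $U_y-y=-\operatorname{Im}(\zeta+z)\ge0$ at points of the image with $y>0$. In particular, $U_y$ jumps upward across $[0,\infty)$. The distributional Laplacian of $U$ is therefore nonnegative, so $U$ is subharmonic.

The same inequality shows that $U-y^2/2$ is nondecreasing in $|y|$. For $x>2/\pi$ it eventually equals $1/2$. For $x\le2/\pi$ and $y\to\infty$, we have $\zeta=2/\pi-z+O(|z|^{-2})$ and $U=\frac12-\frac12\operatorname{Re}\zeta^2+o(1)$. In both cases,
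$$U(z)\le\tfrac12\big\{1+y^2-(2/\pi-x)_+^2\big\}.$$

Given $0<\sigma\le1$, put $s=\sqrt{2(j-2+\sigma^2)}$ and $\theta=s-2\sigma/\pi$. Then $\eta_j(s)=\sigma^2/2$. The function $u(z)=\sigma^2U((z-\theta)/\sigma)$ vanishes on $[\theta,\infty)$ and satisfies
$$u(z)\le y^2/2+\eta_j(s)-(s-x)_+^2/2\le y^2/2+\Psi_j(x).$$
The last step evaluates (4) at $\max(x,s)$. This proves (6), with $\sigma=0$ obtained as a limit.

**Consequences for $c^*$.** The lower bound at $j=3$ gives $c^*\ge4/(3\pi)$. The upper bound gives the following.

- For $j=3,4,5$, taking $\sigma^2=2(j-2)/(\pi^2-2)$ gives $\theta_j^2\le2(j-2)(1-2/\pi^2)$. Hence $\theta_j^2/\binom j2\le\frac23(1-2/\pi^2)$.
- For $j=6$, taking $\sigma=1$ gives $\theta_j^2/\binom j2<0.43$.
- For $j=7,8$ take $\sigma=1$, and for $j\ge9$ take $\sigma=0$. In each case $\theta_j^2/\binom j2<0.39<4/(3\pi)$.

Finally, $\theta_2=0$. ∎

### A.3 Proof of Theorem 1(a)

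Lemma 1 compares the scores with Gaussian variables. Lemma 2 shows that Steps 1 and 2 remove only true clusters and leave clusters that are small and loose. Lemma 3 converts a solution of (5) into a kernel. Lemma 4 bounds the error of Step 3.

**Lemma 1.** *Fix $N,A,\varepsilon_0>0$. Consider at most $N$ subjects and a block with $|B|\ge\varepsilon_0n$. Let $\mathbf Y$ and $\mathbf t$ be their vectors of scores and targets, and suppose that every $t_e\le A$. The following bounds hold uniformly.*

*(a) For a unit vector $\mathbf b$ and $0\le v\le A$, we have $P(|\langle\mathbf b,\mathbf Y-\mathbf t\rangle|\ge v)\le n^{-v^2/2+o(1)}$.*

*(b) If $F$ and its derivatives up to order three are bounded by $D$, then $|EF(\mathbf Y)-EF(\mathbf t+Z/\sqrt\ell)|\le Dn^{-1/2+o(1)}$.*

*Proof.* Put
$$Y^0_{ii'}=(|B|\ell)^{-1/2}\sum_{l\in B}X_{il}X_{i'l}/(\tau_i\tau_{i'}),$$
so that $E\mathbf Y^0=\mathbf t$. The summands are independent over $l$ and uniformly sub-exponential. By Bernstein's inequality, outside an event whose probability is smaller than every power of $n$,
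$$\sum_{l\in B}X_{il}^2/\tau_i^2=|B|\{1+O(\ell n^{-1/2})\} \tag{7}$$
and $|Y_e^0|\le\ell$. Outside that event, $\|\mathbf Y-\mathbf Y^0\|\le n^{-1/2+o(1)}$. It therefore suffices to treat $\mathbf Y^0$.

For one feature, the vector of products $X_{il}X_{i'l}/(\tau_i\tau_{i'})$ has identity covariance when the subjects are independent. In general, expand the fourth moments using (2). Terms with an odd power of a latent entry vanish by symmetry. The covariance is therefore $I+O(\bar\rho)$, where $\bar\rho\le A\sqrt{\ell/|B|}$ is the largest correlation between two of the subjects.

Along $\mathbf b$, the centred vector of products has log moment generating function $\lambda^2\{1+O(\bar\rho+|\lambda|)\}/2$ for small $\lambda$. Chernoff's bound with $\lambda=\pm v\sqrt{\ell/|B|}$ gives (a).

For (b), replace the vectors of products one at a time by Gaussian vectors with the same mean and identity covariance. Taylor's formula bounds the total change by $CD(\bar\rho/\ell+|B|^{-1/2})$. ∎

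**Lemma 2.** *The constants $R,\alpha,J$ can be chosen so that the following holds with probability tending to one, uniformly over $\mathcal P(\rho)$. Every set recorded in Steps 1 and 2 is a true cluster. Every remaining cluster has fewer than $J$ members, and all remaining targets on $B_1$ are at most $2R$.*

*Proof.* By Bernstein's inequality there is $R=R(M)$ such that, with probability tending to one, $|Y_e^0-t_e|\le R/10$ for all pairs on $B_1$. Relation (7) needs no bound on the targets, and it gives $Y_e=(1+o(1))Y_e^0$ for all pairs.

Scores between clusters are then at most $0.2R$. If one score in a cluster is at least $R$, all scores in that cluster are at least $0.7R$. Every cluster with a target above $2R$ has such a score. Thus Step 1 records only true clusters and leaves all targets at most $2R$.

Now condition on $B_1$. On $B_2$ and $B_3$, the remaining within-cluster targets lie in $[\kappa,2R]$. Choose
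$$\alpha=\min\{1/8,\ \kappa/(16R),\ \kappa^2/128\}.$$

A split of the kind used in Step 2 has at least $\alpha J^2/2$ crossing pairs. By Lemma 1(a), its average score differs from its average target by $\kappa/2$ or more with probability at most $n^{-\alpha\kappa^2J^2/16+o(1)}$. There are at most $(2n)^J$ splits. For large $J$, no such deviation occurs with probability tending to one.

On this event every $J$-subset of a cluster is a core. Moreover, no core can be split along cluster boundaries into two parts of size at least $\alpha J$.

It follows that every core has fewer than $\alpha J$ members outside one *dominant* cluster. Indeed, if some cluster supplies at least $\alpha J$ members, the remainder must have fewer than $\alpha J$. If none does, some union of clusters supplies between $\alpha J$ and $2\alpha J$ members, which gives a forbidden split.

If a cluster has at least $J$ members, some kept core contains $\lceil\alpha J\rceil$ of them. That cluster is therefore dominant in a kept core.

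Next condition on $B_2$. There are at most $n^{\alpha J+2}$ choices of a kept core $T$ and a subject $i$. The average target between $i$ and $T\setminus\{i\}$ is at least $(1-2\alpha)\kappa\ge3\kappa/4$ if $i$ is in the dominant cluster. Otherwise it is at most $4R\alpha\le\kappa/4$.

A deviation of $\kappa/4$ has probability at most $n^{-\kappa^2(J-1)/32+o(1)}$. For large $J$, the union bound shows that every kept core records exactly its dominant cluster. ∎

**Lemma 3.** *Let $j\ge2$ and $\mu>\theta_j$. There is $\delta>0$ such that, for all large $n$, some smooth real function $h$ satisfies*
$$\sup_{t\ge\mu}|Eh(t+Z/\sqrt\ell)-1|\le n^{-\delta},\qquad |h^{(k)}(s)|\le n^{\eta_j(s)-\delta}\quad(s\in\mathbb R,\ 0\le k\le3).$$

*Proof.* Write $\Psi=\Psi_j$. By (6), $\theta_j<s_j$. We can therefore choose $u$ satisfying (5) with $0<\theta<\min(\mu,s_j)$.

*A weight function.* Replace $u$ by $\max_{|y'|\le|y|}u(x+\mathrm iy')$. The new function is upper semicontinuous. Near each point it lies above a subharmonic function that agrees with it at that point, namely $u(z)$, $u(\bar z)$ or a vertical translate of $u$. It is therefore subharmonic. It still satisfies (5), and now $u\ge0$ on $\{x\ge\theta\}$.

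Choose $\lambda>1$ with $\theta'=\lambda\theta<\mu$, and put $\beta=(1-\lambda^{-2})/2$. The function
$$v(z)=u(z/\lambda)-\tfrac\beta2\operatorname{Re}(z-\theta')^2$$
is subharmonic and satisfies
$$v(z)\le(1-\beta)y^2/2+\Psi(x/\lambda)-\beta(x-\theta')^2/2. \tag{8}$$
On the strip $\theta'\le x\le\theta'+1/\ell$ we have $v\ge\beta y^2/2-1/\ell$. For real $t\ge\mu$ we have $v(t)=-\beta(t-\theta')^2/2<0$.

*An entire function.* We use Hörmander's theorem [10, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|F|^2e^{-\varphi}<\infty$, then $\bar\partial g=F$ has a solution with
$$\int|g|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|F|^2e^{-\varphi}.$$
Let $\phi(x)$ increase smoothly from $0$ to $1$ across the strip, with $|\phi'|\le2\ell$. Apply the theorem with $F=\bar\partial\phi$ and $\varphi=2\ell v$. The right-hand side is at most $C\ell$, and $H=\phi-g$ is entire.

Let $\bar\phi(z)$ be the average of $\phi$ over the disc $D_z$ of radius $1/\ell$ about $z$. The mean value property and the Cauchy–Schwarz inequality give
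$$|H(z)-\bar\phi(z)|\le C\ell^{3/2}(1+|z|^2)\,n^{\sup_{D_z}v}. \tag{9}$$
By (8), uniformly in $z$, the right-hand side is at most
$$n^{(1-\beta/2)y^2/2+\Psi(x/\lambda)-\beta(x-\theta')^2/4+o(1)}. \tag{10}$$

We have $\Psi(x/\lambda)\le\Psi(x)$ for every $x$. Since $\Psi$ is strictly increasing on $[0,s_j]$, we also have $\Psi(\theta')>\Psi(\theta)\ge u(\theta)=0$. So, for small $\delta>0$,
$$\Psi(x/\lambda)-\beta(x-\theta')^2/4\le\Psi(x)-3\delta\quad\text{for all }x,$$
and $\Psi(x)\ge3\delta$ wherever $\bar\phi\ne0$. For large $n$ it follows that
$$|H(z)|\le n^{(1-\beta/2)y^2/2+\Psi(x)-2\delta}. \tag{11}$$

For real $t\ge\mu$ we have $\bar\phi(t)=1$. After decreasing $\delta$, we obtain $|H(t)-1|\le n^{-\delta}$ for all such $t$. For $t$ beyond a fixed constant this follows from (10). On the remaining compact interval it follows from (9), because $v$ is negative there and upper semicontinuous.

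*The kernel.* For complex $s$ define
$$h(s)=\sqrt{\ell/2\pi}\int_{\mathbb R}H(x+\mathrm iy)\,n^{(x+\mathrm iy-s)^2/2}\,dy.$$
By (11) and Cauchy's theorem, $h$ is entire and does not depend on the choice of $x\in\mathbb R$. For real $s$, taking $x=s$ gives $h(s)=EH(s+\mathrm iZ'/\sqrt\ell)$, where $Z'$ is an independent copy of $Z$. By the mean value property,
$$Eh(t+Z/\sqrt\ell)=EH\big(t+(Z+\mathrm iZ')/\sqrt\ell\big)=H(t).$$

For a real $s$, now take $x=s/2$ if $0\le s\le s_j$, and $x=s$ otherwise. Then $\Psi(x)+(x-s)^2/2=\eta_j(s)$. By (11), $|h|\le Cn^{\eta_j(s)-2\delta}$ on the disc of radius $1/\ell$ about $s$. Cauchy's estimates bound the derivatives. Taking the real part of $h$ completes the proof. ∎

**Lemma 4.** *Write $n$ for the number of subjects in the second branch of Step 3. Suppose that all clusters have fewer than $J$ members, and that the within-cluster targets on $B_0$ lie in $[\sqrt{c'},A]$ for a fixed $A$. For suitable constants $\gamma_j$ there is $\delta_1>0$ such that $E(\hat N_j-N_j)^2\le Cn^{2-\delta_1}$ for $2\le j\le J$.*

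*Proof.* Since $c'>c^*$, Lemma 3 applies with $\mu=\sqrt{dc'}$. Take $\gamma_j=\delta/(2s_j)$, with $\delta$ from that lemma. The factors $\chi$ and $f$ use different features, so they are independent.

*Tuples inside one cluster.* Here the target vector is $t\mathbf e$ with $t\ge\mu$. As a function of $\mathbf Y$, the statistic $f$ and its first three derivatives are $O(n^{1/2-\delta})$. The components of $Z$ along $\mathbf e$ and orthogonal to $\mathbf e$ are independent. Lemmas 1(b) and 3 therefore give $Ef(T)=1+O(n^{-\delta'})$ for some $\delta'>0$. Lemma 1(a) gives $E\chi(T)=1+O(n^{-\delta'})$, after decreasing $\delta'$.

The sum over these tuples thus has mean $N_j+O(n^{1-\delta'})$. Different clusters are independent, so its variance is $O(n^{2-2\delta})$.

*Tuples meeting $r\ge2$ clusters.* We claim that
$$Ef(T)^2\le n^{2-r-\delta}. \tag{12}$$
Each member of $T$ is in a different cluster from at least $r-1$ other members. So a fraction at least $q=(r-1)/(j-1)$ of the $d$ pairs cross between clusters.

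Let $\mathbf b$ be the unit vector that is constant and positive on those pairs and zero elsewhere. Then $\langle\mathbf b,\mathbf t\rangle=0$ and $\langle\mathbf b,\mathbf e\rangle\ge\sqrt q$. If $f\ne0$ and $s\ge\sigma\ge0$, then $\langle\mathbf b,\mathbf Y\rangle\ge\sqrt q\,\sigma-\gamma_j$. By Lemma 1(a),
$$P(f\ne0,\ s\ge\sigma)\le n^{-q\sigma^2/2+\gamma_js_j+o(1)},\qquad 0\le\sigma\le s_j.$$

The function $\eta_j$ is constant on either side of $[0,s_j]$. Cutting this interval into $O(\ell)$ pieces of length at most $1/\ell$ gives
$$\log_nEf(T)^2\le(1-q)s_j^2/2-(j-2)-2\delta+\gamma_js_j+o(1)=2-r-\tfrac32\delta+o(1).$$
This proves (12).

Now let $T$ and $T'$ each meet at least two clusters, and suppose that a cluster $G$ meets $T$ but not $T'$. Choose positions $a<b$ in $T$ such that exactly one of $i_a,i_b$ lies in $G$. Reverse the signs of all the data of $G$ on the block $B_{ab}$. This preserves the law, reverses $\chi(T)$, and leaves $\chi(T')$ unchanged. Hence $E\chi(T)\chi(T')=0$.

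Each $T$ meets the same set of clusters as only $O(1)$ other tuples, and $O(n^r)$ tuples meet exactly $r$ clusters. By (12), the sum over all tuples meeting several clusters has second moment $O(n^{2-\delta})$. ∎

**Completion of the proof.** Condition on $B_1,B_2,B_3$, and work on the event of Lemma 2. The other blocks are independent of these three. Let $K'$ be the number of remaining clusters. Then $\hat K-K=\hat K'-K'$ and $n'\le JK$.

Suppose that $n'\le n^{c'/20}$. By Lemma 1(a), some pair is misclassified in Step 3 with probability at most $n^{c'/10-c'/8+o(1)}\to0$. Otherwise $\hat K=K$.

Suppose instead that $n'>n^{c'/20}$. Then $1\le\log n/\log n'\le20/c'$, so the hypotheses of Lemma 4 hold. By (3) and Markov's inequality, with probability tending to one,
$$|\hat K-K|\le(n')^{1-\delta_1/4}\le JK\,n^{-c'\delta_1/80}.$$
This proves (a). ∎

### A.4 Proof of Theorem 1(b)

We first show that below the threshold no statistic of a $j$-tuple has both small variance and nearly constant mean (Lemma 5). Duality then supplies a nearly invisible change in the distribution of the loadings. We use it to build two indistinguishable priors (Lemma 6).

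By Proposition 2 there is $j\le6$ with $\mu=\sqrt{dc}<\theta_j<s_j$, where $d=\binom j2$. Put
$$r(t)=t\sqrt{\ell/(dm)},\qquad I=[\mu,\mu+\ell].$$
For $t\in I$ we have $r(t)\ge\rho$, and $r(t)\to0$ uniformly.

Let $p_{k,t}$ be the Gaussian density of $k$ subjects in one cluster with $\tau_i=1$ and $\rho_G=r(t)$. Write $p_t=p_{j,t}$, so that $p_0$ is the density of $j$ independent subjects. Define
$$w=n^jp_0+\frac n\ell\int_Ip_t\,dt.$$

**Lemma 5.** *For all large $n$, no real function $f$ satisfies both $\int f^2w\le n^2\ell$ and $\sup_{t\in I}|\int fp_t-1|\le1/2$.*

*Proof.* Suppose that such functions exist along a subsequence.

*A growth bound.* For one feature, the likelihood ratio of correlation $r$ against correlation zero is analytic in $r$ near zero. Write it as
$$\Lambda_r=1+rU_1+r^2U_2+\cdots,$$
where $U_1$ is the sum of the $d$ pairwise products. Under independence, $E_0U_1=E_0U_2=0$ and $E_0U_1^2=d$. For small complex $r_1,r_2,r_3$ and $\beta\in[0,1]$, the following Gaussian integral is analytic and has the expansion
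$$E_0\Lambda_{r_1}\Lambda_{r_2}\Lambda_{r_3}^{-\beta}=1+d\big\{r_1r_2-\beta(r_1+r_2)r_3+\tfrac12\beta(\beta+1)r_3^2\big\}+O(\max_k|r_k|^3).$$
Take $r_1=r(z)$, $r_2=r(\bar z)$ and $r_3=r(t)$, and raise to the power $m$. Uniformly for bounded $z$ and bounded real $t$,
$$\int|p_z|^2p_0^{\beta-1}p_t^{-\beta}=n^{|z|^2-2\beta xt+\beta(\beta+1)t^2/2+o(1)}.$$

If $[t,t+1/\ell]\subset I$, then $w$ is at least the average of $n^jp_0+n\ell^{-2}p_{t'}$ over $t'$ in that interval. Convexity of the reciprocal and the inequality $A+B\ge A^{1-\beta}B^\beta$ give
$$\log_n\int\frac{|p_z|^2}w\le|z|^2-2\beta xt+\frac{\beta(\beta+1)t^2}2-j(1-\beta)-\beta+o(1).$$
For $x>0$ choose the parameters as follows:

- if $x\le s_j/2$, take $\beta=0$;
- if $s_j/2\le x\le s_j$, take $t=s_j$ and $\beta=2x/s_j-1$;
- if $x\ge s_j$, take $t=x$ and $\beta=1$.

In each case the right-hand side equals $y^2+2\Psi_j(x)-2+o(1)$.

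*Passing to the limit.* The function $H_n(z)=\int fp_z$ is analytic on any fixed disc once $n$ is large. By the Cauchy–Schwarz inequality, the subharmonic functions $u_n=\ell^{-1}\log|H_n|$ satisfy
$$u_n(z)\le y^2/2+\Psi_j(x)+o(1)$$
locally uniformly in $\{x>0\}$. By assumption, $u_n\to0$ locally uniformly on $[\mu,\infty)$.

For a sequence of subharmonic functions that is locally uniformly bounded above, the upper semicontinuous regularization of the limit superior is subharmonic [20, Theorem 3.4.3]. Call this regularization $u$. It satisfies $u\le y^2/2+\Psi_j(x)$ on $\{x>0\}$, and $u\ge0$ on $[\mu,\infty)$.

Fix $t>\mu$ and consider the two halves of a small disc about $t$. In each half, $u_n\le o(1)$ on the diameter and $u_n\le C$ on the arc. Hence $u_n$ is at most $C$ times the harmonic measure of the arc, plus $o(1)$. That harmonic measure tends to zero at $t$, so $u(t)=0$.

Finally, take $\max\{u,\ y^2/2-a_j\}$ on $\{x>0\}$ and $y^2/2-a_j$ on $\{x\le0\}$. This function is subharmonic, because $\limsup u\le y^2/2-a_j$ at the imaginary axis. It satisfies (5) for every $\theta>\mu$, which contradicts $\mu<\theta_j$. ∎

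The functions $t\mapsto\int fp_t$ with $\int f^2w\le n^2\ell$ form a symmetric convex set of continuous functions on $I$. By Lemma 5, this set misses the ball of radius $1/2$ about the constant $1$.

The Hahn–Banach theorem gives a signed measure $\nu$ on $I$ of total variation one whose integral against each of these functions is at most $\nu(I)-1/2$. Write $p_\nu=\int p_t\,\nu(dt)$. Optimizing over $f$ gives
$$\nu(I)\ge\frac12,\qquad\int\frac{p_\nu^2}w\le\frac1{4n^2\ell}. \tag{13}$$

We now build the priors. Let $\gamma(dt)=dt/\ell+|\nu|(dt)$ on $I$, a measure of mass two. Put $b_0=1/(12j^2)$ and $\Xi=2^{-j}b_0n$. For $0\le\xi\le\Xi$, draw clusters of size $k\in\{1,\dots,j\}$ and parameter $t$ from a Poisson process with intensity
$$\lambda_{k,\xi}(dt)=2b_0n\,\gamma(dt)+\xi(-1)^{j-k}\binom jk\nu(dt).$$
This intensity lies between $b_0n\gamma$ and $3b_0n\gamma$.

Give each cluster data drawn from $p_{k,t}$. The resulting tuples form a Poisson process $\Pi$. Let $Q_\xi$ be the law of the pooled set of subjects, with the cluster labels removed.

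**Lemma 6.** *The total variation distance between $Q_0$ and $Q_\Xi$ is $O(\ell^{-1/2})$.*

*Proof.* Let $F$ be a function of the pooled set with values in $[0,1]$. Write $D_{\mathbf y}F$ for the change in $F$ when a cluster with data $\mathbf y$ is added to $\Pi$.

The Fock space identity of Last and Penrose [15, Theorem 1.1] states that, for a Poisson process with intensity $\Theta$,
$$\operatorname{Var}F=\sum_{k\ge1}\frac1{k!}\int\big(E\,D_{\mathbf y_1}\cdots D_{\mathbf y_k}F\big)^2\,d\Theta^k. \tag{14}$$
For a tuple of single subjects $\mathbf x=(\mathbf x_1,\dots,\mathbf x_j)$, put $\psi(\mathbf x)=E\,D_{\mathbf x_1}\cdots D_{\mathbf x_j}F$. Singleton clusters are standard Gaussian and have total intensity at least $2b_0n$. The $j$th term of (14) therefore gives $n^j\int\psi^2p_0\le C$.

Since $F$ ignores cluster labels, adding several singletons has the same effect as adding them as one cluster. Hence
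$$\psi(\mathbf x)=\sum_{\emptyset\ne A\subset\{1,\dots,j\}}(-1)^{j-|A|}E\,D_{\mathbf x_A}F. \tag{15}$$
Under $p_t$, the subtuple $\mathbf x_A$ has density $p_{|A|,t}$. The first term of (14), applied to each summand of (15), gives $n\int_I\int\psi^2p_t\,\gamma(dt)\le C$. Combining the two bounds, $\int\psi^2w\le C$.

Differentiating the Poisson series $EF=e^{-\|\Theta\|}\sum_k\frac1{k!}\int F\,d\Theta^k$ term by term, and using (15), gives
$$\frac d{d\xi}EF=\sum_{k=1}^j(-1)^{j-k}\binom jk\int_I\int E\,D_{\mathbf y}F\ p_{k,t}(\mathbf y)\,d\mathbf y\,\nu(dt)=\int\psi\,p_\nu.$$
By the Cauchy–Schwarz inequality and (13), this is $O(n^{-1}\ell^{-1/2})$, uniformly in $F$ and $\xi$. Integrating over $[0,\Xi]$ proves the lemma. ∎

**Completion of the proof.** The number $|\Pi|$ of clusters has standard deviation $O(\sqrt n)$. Its means at $\xi=0$ and $\xi=\Xi$ differ by
$$\Big|\Xi\,\nu(I)\sum_{k=1}^j(-1)^{j-k}\binom jk\Big|=\Xi\,\nu(I)\ge\Xi/2.$$
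The number $N$ of subjects has mean at most $n/2$ and variance $O(n)$. Thus $N\le n$ with probability tending to one.

Given an estimator $\hat K$ and the pooled set, add $n-N$ independent standard Gaussian subjects and put all $n$ subjects in random order. Conditionally on the cluster sizes, the parameters and the order, this sample has a Gaussian law in $\mathcal P(\rho)$. It has $\tau_i=1$, clusters of size at most six, and $K=|\Pi|+n-N$.

Let $\epsilon_n$ be the supremum of $P(|\hat K-K|\ge\Xi/8)$ over these laws. Decide between $Q_0$ and $Q_\Xi$ according to which mean of $|\Pi|$ is nearer to $\hat K-(n-N)$. The two error probabilities of this test sum to at most $2\epsilon_n+o(1)$. By Lemma 6 they sum to at least $1-o(1)$. Hence $\epsilon_n\ge1/2-o(1)$, which is (b) with $b=2^{-j-3}b_0$. ∎
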